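\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\regret}{Regret}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\title{Adaptive Pricing in Insurance when Large Claims Settle Slowly:\\ Minimax Regret in a Log-Linear Claims Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Walton price an insurance product by fitting a generalized linear model (GLM) to the logarithm of heavy-tailed claims. They give regret $O(\sqrt{T\log T})$ when settlement delays are bounded and independent of the claims. We determine how far this bound extends.

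In our model demand is linear in the price. Log-claims have linear location and scale, and an unknown residual law common to all prices. Claims have $\alpha>1$ bounded moments at the optimal price and $\alpha\rho\ge\alpha$ at the lowest price. A claim of size $C$ takes at most $m\max\{1,C\}^\kappa$ periods to settle on average. For all $m\le T$ the minimax regret is, up to logarithmic factors,
\[
m+\sqrt T+T^{\frac2\alpha-1}+T\Big(\frac mT\Big)^{\frac{2\rho(\alpha-1)}{\kappa}}
+\min\Big\{T\Big(\frac mT\Big)^{\frac{2(\alpha-1)}{\kappa}},\;T^{\frac{\alpha}{3\alpha-2}}\Big\}.
\]
For fixed $m$ we find it up to constant factors. The terms beyond $m+\sqrt T$ remain even if the GLM parameters and the delay rule are known. The exponent $\alpha/(3\alpha-2)$ comes from a second kind of exploration: the insurer sells at a discount so that rare claims become small enough to settle in time. Our policy uses the parameters of the class, and we show that knowledge of $\alpha$ cannot in general be dropped.
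\end{abstract}

\section{Introduction}

An insurer that launches a product must learn how both demand and claims respond to its price. Zhang and Walton \cite{ZW} treat this as an online learning problem. To allow for heavy tails, they specify the mean and variance of the \emph{logarithm} of claims by a GLM. Their policy perturbs the certainty equivalent price by a vanishing amount. They bound its regret by $O(\sqrt{T\log T})$, first without delays and then with bounded delays that are independent of the claims \cite[Theorems 4.1 and 5.1]{ZW}.

Two things limit this approach. First, revenue depends on the expected claim, and the mean and variance of the log-claim do not determine it. With heavy tails, the missing factor is sensitive to the largest claims. Second, large claims tend to be the last to settle. The observations that matter most for the price are then the ones still outstanding.

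The variance function in the model of \cite{ZW} offers a remedy. Suppose that the variance of log-claims grows with the price, as it may when high prices drive good risks away. A rare event that produces a claim of size $z$ at the optimal price then produces a claim of size about $z^{1/\rho}$ at the lowest price, where $\rho>1$ is the ratio of the two standard deviations. The smaller claim may settle within the horizon when the larger one would not. So the insurer can learn about the tail by selling at a discount, provided it keeps the discount long enough for the rare event to occur. We show that this trade-off determines the minimax regret.

The following results hold in the log-linear model of Section~\ref{sec:model}.
\begin{itemize}
\item We prove lower and upper bounds in terms of one minimization over a claim size and a discount (Theorems~\ref{thm:upper} and~\ref{thm:lower}). They give the formula in the abstract. For fixed $m$ they match up to constants (Theorem~\ref{thm:fixed}).
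\item For fixed $m$ we find exactly when regret $O(\sqrt{T\log T})$ is attainable uniformly over the class (Corollary~\ref{cor:threshold}). For $\rho>1$, the critical delay exponent $\kappa$ jumps by the factor $\rho$ as $\alpha$ passes $2$.
\item For lognormal claims the minimax regret is of order $m+\sqrt T$, whatever $\kappa$ is (Theorem~\ref{thm:lognormal}). For an unknown residual law, the cost of delay need not be additive in the mean delay (Section~\ref{sec:allm}).
\item For $\rho>1$ and slow enough settlement, policies that rarely leave a neighbourhood of the optimal price are polynomially suboptimal. For a range of parameters, no policy is optimal for two values of $\alpha$ at once (Theorem~\ref{thm:limits}).
\end{itemize}

\subsection{Related Literature}

\paragraph{Dynamic Pricing}
The rate $\sqrt T$ for parametric demand is due to Broder and Rusmevichientong \cite{BR} and Keskin and Zeevi \cite{KZ}. We reuse their uninformative-price argument for the $\sqrt T$ term. The policy of \cite{ZW} builds on the controlled variance pricing of den Boer and Zwart \cite{dBZ}.

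\paragraph{Log-Linear Models and Heavy Tails}
Our estimate of expected claims is a truncated form of Duan's smearing estimate \cite{Duan}. Manning \cite{Manning} discusses how heteroscedasticity affects retransformation from the log scale. Regression models with a varying tail index appear in \cite{BG}. Truncated means and lower bounds built from rare atoms are standard for heavy-tailed bandits \cite{BCL}, and Zhao \cite{Zhao} finds minimax exponents for bilateral trade under a moment condition. The delay-free term $T^{2/\alpha-1}$ is the accumulated squared error of a heavy-tailed mean estimate, and we do not regard it as new.

\paragraph{Delayed Feedback}
Delays that are independent of rewards add a term governed by the mean delay, for finitely many arms \cite{JGS} and for kernel bandits \cite{VABP}. The closest lower bounds to ours concern bounded rewards and finitely many arms. Manegueu et al.\ \cite{MVCV} prove regret $\Omega(T^{1-a})$ for partially observed delays with tail $t^{-a}$, and show that one cannot adapt to $a$. Lancewicki et al.\ \cite{LSKM} give nearly matching bounds, through delay quantiles, when delays depend on rewards; see also Han \cite{Han}. We take from \cite{MVCV,LSKM} the idea of hiding the difference between two instances in late feedback. In our problem the hidden amounts are unbounded, and one action can reveal what another hides.

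\paragraph{Censored Data}
Acting suboptimally in order to remove censoring is familiar from the newsvendor problem \cite{BM}. Our discount plays the role of the stress level in an accelerated life test with non-constant scale \cite{MM}. Bladt and Henningsen \cite{BH} study offline estimation of censored heteroscedastic extremes, with an application to open claims. We know of no earlier minimax regret bounds for this trade-off between heavy tails and size-dependent delay.

\subsection{Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:policy} the policy. Section~\ref{sec:bounds} proves the regret bounds, and Section~\ref{sec:explicit} evaluates them and draws consequences. Section~\ref{sec:conclusion} concludes. The Appendix proves the three propositions.

\section{Models and Assumptions}\label{sec:model}

\subsection{Overview}
In each period $t=1,\dots,T$ the insurer chooses $p_t\in[0,1]$ and charges the premium $1+p_t$. We call $p_t$ the price. Given everything generated so far and $p_t=p$, the demand, claims and delay $(D_t,C_t,\tau_t)$ are drawn from a joint law that depends only on $p$. Here $\tau_t$ is a non-negative integer.

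The demand is revealed at the end of period $t$. The pair $(t,C_t)$ is revealed at the end of period $t+\tau_t$, so the insurer always knows which claims are open. Policies may be randomized. As in \cite{ZW},
\[
r(p)=\E[(1+p)D(p)-C(p)],\qquad
\regret(T)=\E\sum_{t=1}^T\big(r(p^*)-r(p_t)\big),
\]
where $p^*$ maximizes $r$.

\subsection{Log-Linear Pricing Model}
Fix $\alpha>1$, $\rho\ge1$, $\kappa>0$, $B\ge1$ and an integer $m\ge1$, and put $\lambda=\alpha\rho$. The class $\M$ consists of all instances that satisfy the following assumptions.
\begin{enumerate}
\item[(A1)] $\E D(p)=a_0+a_1p$ and $\Var D(p)\le B$, where $|a_0|\le B$ and $-B\le a_1\le-1/B$.
\item[(A2)] $\log C(p)$ has the law of $bp+s(p)Y$, where $s(p)=1+cp$, $|b|\le B$ and $0\le c\le\alpha(\rho-1)$. The law of $Y$ does not depend on $p$. It has $\E Y^2\le B$, $\E e^{\lambda Y}\le B$, and interquartile range at least $1/B$.
\item[(A3)] $p^*\in(0,1)$ and $s(p^*)\le\rho$.
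\item[(A4)] $\E[\tau\mid p,C]\le m\max\{1,C\}^\kappa$.
\end{enumerate}
The insurer knows $\alpha,\rho,\kappa,B,m$. It does not know $a_0,a_1,b,c$, the law of $Y$, or the law of the delays. We write $R^*(T)$ for the infimum over policies of $\sup_\M\regret(T)$.

Throughout, $T\ge m$, and $B$ is at least a constant $B_0(\alpha,\rho)$ large enough for $\M$ to contain the examples of Section~\ref{sec:lower}. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha,\rho,\kappa,B$, unless we say otherwise.

Assumption (A2) covers two basic cases of the claims model of \cite{ZW} with the identity link. If $c=0$, the variance function is $v(\mu)=1$. This is the only case when $\rho=1$. If $b=0$ and $\E Y>0$, the variance function is $v(\mu)=\mu^2$, which includes Pareto and log-gamma claims.

Claims have a bounded moment of order $\alpha\rho$ at the lowest price and, by (A3), of order $\alpha$ at the optimal price. The bound on $c$ gives $s(p)\le\lambda-(\alpha-1)$, so expected claims are finite at every price. Delays bounded by $m$, as in \cite{ZW}, satisfy (A4) for every $\kappa$.

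Let $M(s)=\E e^{sY}$. Then
\[
r(p)=(1+p)(a_0+a_1p)-e^{bp}M(s(p)).
\]
On a compact subinterval of $(0,\lambda)$, the functions $M,M',M''$ are bounded uniformly over $\M$. Expected claims are convex in $p$, since they are an average of exponentials of affine functions. Hence $2|a_1|\le-r''\lesssim1$, and
\begin{equation}\label{eq:quad}
|a_1|(p-p^*)^2\le r(p^*)-r(p)\lesssim(p-p^*)^2 .
\end{equation}

\subsection{The Cost of Observing the Tail}
For $t\ge m$, $\delta\in[0,1]$ and $z\ge1$, define
\[
u_t=(t/m)^{1/\kappa},\qquad \rho_\delta=\rho-\delta(\rho-1),\qquad
\omega(z)=\begin{cases}z^{1-\alpha}&\text{if }\rho=1,\\ z^{1-\alpha}\big(1+(\alpha-1)\log z\big)&\text{if }\rho>1.\end{cases}
\]
The function $\omega$ decreases from $\omega(1)=1$, and $\omega(2z)\ge2^{1-\alpha}\omega(z)$. Call $(z,\delta)$ \emph{admissible at time $t$} if
\begin{equation}\label{eq:adm}
z^\alpha\le t\qquad\text{and}\qquad z^{\rho_\delta/\rho}\le u_t .
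\end{equation}
Our bounds are stated in terms of
\begin{equation}\label{eq:Phi}
\Phi(t)=\min\big\{z^\alpha\delta^2+t\,\omega(z)^2:\ (z,\delta)\text{ is admissible at time }t\big\}.
\end{equation}

This has the following reading. The insurer decides to learn about events that cause claims of size up to $z$ at the optimal price. That takes about $z^\alpha$ periods. At the discounted price $(1-\delta)p^*$ those claims have size at most about $z^{\rho_\delta/\rho}$, and they settle in time if this is below $u_t$. The discount costs about $\delta^2$ per period. Ignoring larger claims moves the price by at most about $\omega(z)$.

\section{Pricing Policy}\label{sec:policy}

The policy runs in epochs $j=0,1,\dots$ of length $4t_j$, where $t_j=2^jm$. It does not use $T$. Let $(z_j,\delta_j)$ attain $\Phi(t_j)$, and put
\[
n_j=\big\lceil\max\{z_j^\alpha,\sqrt{t_j}\}\big\rceil,\qquad
y_j=\frac{\log z_j}{\rho},\qquad
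\eta_j=\frac{\min\{1/2,(\alpha-1)/8\}}{j+1}.
\]

\medskip\noindent
\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1: Discount Pricing Algorithm.} Set $\hat p_0=0$. In epoch $j$:
\begin{enumerate}
\item[(I)] \emph{Calibration.} Charge each of the prices $0$ and $1$ for $\lceil\sqrt{t_j}\rceil$ periods.
\item[(II)] \emph{Discount.} Charge $\bar p=(1-\delta_j)\hat p_j$ for $n_j$ periods.
\item[(III)] \emph{Exploitation.} Charge $\hat p_j$ for the rest of the epoch.
\item[(IV)] \emph{Update.} Compute $\hat s$ and $\hat r$ as below. Let $\hat p_{j+1}$ be the smallest maximizer of $\hat r$ on $I=\{p\in[0,1]:\hat s(p)\le\rho+\eta_j\}$.
\end{enumerate}}}
\medskip

Call a claim from step (I) or (II) \emph{timely} if its delay is at most $t_j$. Step (III) lasts at least $t_j$ periods, so every timely claim is known at step (IV).

\subsection{Estimation of Unknown Parameters}
Let $\hat a_0$ and $\hat a_0+\hat a_1$ be the mean demands at prices $0$ and $1$ in step (I). To estimate $b$ and $c$ we use central quantiles, which are insensitive to open large claims. Let $Q_i$ be the quantile function of $\log C(i)$ for $i=0,1$, and set
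\[
A_i=8\int_{1/8}^{1/4}Q_i(v)\,dv,\qquad S_i=8\int_{3/4}^{7/8}Q_i(v)\,dv-A_i .
\]
By (A2),
\begin{equation}\label{eq:ident}
S_0\ge1/B,\qquad S_1=(1+c)S_0,\qquad A_1=b+(1+c)A_0 .
\end{equation}
Let $H=B+\lambda\sqrt{8B}$. Clip each timely log-claim of step (I) to $[-H,H]$, and record every other one as $H$. Compute $\hat A_i,\hat S_i$ from the empirical quantiles of these records. Let $\hat c$ be the projection of $\hat S_1/\max\{\hat S_0,1/B\}-1$ onto $[0,\alpha(\rho-1)]$. Let $\hat b$ be the projection of $\hat A_1-(1+\hat c)\hat A_0$ onto $[-B,B]$. Put $\hat s(p)=1+\hat cp$ and
\[
\varepsilon_j=t_j^{-1/4}+(j+1)2^{-j}.
\]

\begin{proposition}\label{prop:calib}
For every instance in $\M$, the errors of $\hat A_i,\hat S_i,\hat b,\hat c$ in epoch $j$ have $L^4$ norm $\lesssim\varepsilon_j$. The errors of $\hat a_0,\hat a_1$ have $L^2$ norm $\lesssim\varepsilon_j$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:calib}.\end{proof}

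\subsection{Estimation of Expected Claims}
For the claims $C_l$ of step (II), with delays $\tau_l$, form the residuals $W_l=(\log C_l-\hat b\bar p)/\hat s(\bar p)$. Define
\[
\hat M(s)=\frac1{n_j}\sum_{l=1}^{n_j}e^{sW_l}\one\{\tau_l\le t_j,\ W_l\le y_j\},\qquad
\hat r(p)=(1+p)(\hat a_0+\hat a_1p)-e^{\hat bp}\hat M(\hat s(p)).
\]
Only timely claims enter this sum.

\begin{proposition}\label{prop:price}
For every instance in $\M$ and every $j\ge0$,
\[
\E(\hat p_{j+1}-p^*)^2\lesssim\varepsilon_j^2+\omega(z_j)^2 .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:price}.\end{proof}

\section{Bounds on the Regret}\label{sec:bounds}

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
For every instance in $\M$ and every $T\ge m$, Algorithm 1 has
\[
\regret(T)\lesssim m+\sqrt T+\sum_{j:\,t_j\le T}\Phi(t_j).
\]
\end{theorem}

\begin{proof}
Epoch $j$ starts after $4m(2^j-1)$ periods, so only epochs with $t_j\le T$ contribute. We have $|\bar p-p^*|\le\delta_j+|\hat p_j-p^*|$. By \eqref{eq:quad}, the regret of epoch $j$ is at most a constant times
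\[
\sqrt{t_j}+z_j^\alpha\delta_j^2+t_j\,\E(\hat p_j-p^*)^2 .
\]
For $j=0$ the last term is at most $m$. For later epochs, Proposition~\ref{prop:price} gives
\[
t_{j+1}\,\E(\hat p_{j+1}-p^*)^2\lesssim\sqrt{t_j}+m(j+1)^22^{-j}+t_j\,\omega(z_j)^2 .
\]
Now sum over $j$ and use \eqref{eq:Phi}.
\end{proof}

\subsection{Lower Bound}\label{sec:lower}
Consider two instances in $\M$ with $a_1\le-1$ whose optimal prices are $\Delta$ apart. Let $R_0,R_1$ be the regrets of one policy on them, and let $\theta$ be the total variation distance between the two laws of $(p_1,\dots,p_T)$. The squared distances from any price to the two optima sum to at least $\Delta^2/2$. So \eqref{eq:quad} gives the usual two-point bound
\begin{equation}\label{eq:twopoint}
R_0+R_1\ge\tfrac12T\Delta^2(1-\theta).
\end{equation}

We apply this to pairs that differ only in rare claims. Put $p_\circ=1/\alpha$, and take
\[
(b,c)=(1,0)\ \text{ if }\rho=1,\qquad (b,c)=(0,\alpha(\rho-1))\ \text{ if }\rho>1 .
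\]
In both cases $s((1-\delta)p_\circ)=\rho_\delta$. Let $0<q\le1/10$ and $y\ge0$. Let $\nu_0,\nu_1$ be laws on $[y,\infty)$ with $q\int e^{\lambda x}\,d\nu_i(x)\le e^{3\lambda}$. Instance $i\in\{0,1\}$ has
\begin{equation}\label{eq:pair}
Y\sim(1-q)\,\mathcal N(1,1)+q\,\nu_i,\qquad \tau=\lfloor mC^\kappa\rfloor,\qquad D(p)\sim\mathcal N(a_0-p,1),
\end{equation}
with demand independent of claims. Write $r_i$ for its revenue and $\E_i$ for expectation under it. The common intercept $a_0$ is chosen so that $r_0'(p_\circ)=0$. Set
\[
g=-r_1'(p_\circ)=q\,\frac{d}{dp}\int e^{bp+s(p)x}\,d(\nu_1-\nu_0)(x)\Big|_{p=p_\circ},
\qquad
N=\#\{t\le T:e^{s(p_t)y}<u_T\}.
\]
Thus $N$ counts the periods in which a rare claim might be small enough to settle in time.

\begin{proposition}\label{prop:pair}
If $0<g\le p_\circ$, then both instances belong to $\M$, and every policy satisfies
\[
R_0+R_1\gtrsim Tg^2\,(1-q\,\E_0N)_+ .
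\]
If the delay rule is replaced by $\tau\equiv0$, the same holds with $T$ in place of $\E_0N$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:pair}.\end{proof}

\begin{theorem}\label{thm:lower}
For all $T\ge m$,
\[
R^*(T)\gtrsim m+\sqrt T+\Phi(T).
\]
The bound $\Phi(T)$ already holds over two instances with the same demand law, the same delay rule, and the same mean and variance of $\log C(p)$ at every price.
\end{theorem}

\begin{proof}
\emph{The pair.} For $z\ge1$ take $y=(\log z)/\rho$ and $q=q_0z^{-\alpha}$, where $q_0\le1/10$ is a small constant. Let $\nu_0$ put masses $\frac14,\frac34$ on $y,y+2$, and let $\nu_1$ put masses $\frac34,\frac14$ on $y+1,y+3$. These two laws have the same first two moments. They satisfy the exponential moment condition, because $e^{\lambda y}=z^\alpha$. Moreover,
\[
\int e^{sx}\,d(\nu_1-\nu_0)(x)=\tfrac14e^{sy}(e^s-1)^3 .
\]
Therefore
\[
g=\frac{q_0}4z^{1-\alpha}e^{bp_\circ}(e^\rho-1)^3\Big[b+c\Big(y+\frac{3e^\rho}{e^\rho-1}\Big)\Big]\asymp q_0\,\omega(z).
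\]
Fix $q_0$ so that $g\le p_\circ$ for all $z\ge1$. Proposition~\ref{prop:pair} then gives
\begin{equation}\label{eq:key}
q\,\E_0N\le\tfrac12\quad\Longrightarrow\quad R_0+R_1\gtrsim T\omega(z)^2 .
\end{equation}

\emph{The choice of $z$.} Write $u=u_T$ and $\bar z=\min\{T^{1/\alpha},u^\rho\}$. The values of $z$ that occur in admissible pairs form the interval $[1,\bar z]$. The smallest admissible discount is
\begin{equation}\label{eq:deltaz}
\delta(z)=0\ \text{ for }z\le u,\qquad
\delta(z)=\frac{\rho}{\rho-1}\Big(1-\frac{\log u}{\log z}\Big)\ \text{ for }u<z\le\bar z .
\end{equation}
The second range is empty if $\rho=1$ or $u=1$. So $\delta(\cdot)$ is continuous and non-decreasing on $[1,\bar z]$.

Suppose first that $\bar z^\alpha\delta(\bar z)^2\le T\omega(\bar z)^2$, and take $z=\bar z$. If $\bar z=T^{1/\alpha}$, then $qN\le q_0$. If $\bar z=u^\rho$, then $e^y=u$ and $N=0$. In both cases \eqref{eq:key} gives $R_0+R_1\gtrsim T\omega(\bar z)^2\ge\Phi(T)/2$.

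Otherwise, by continuity, some $z\in(1,\bar z)$ satisfies
\[
z^\alpha\delta(z)^2=T\omega(z)^2\ge\Phi(T)/2 .
\]
Here $\delta=\delta(z)>0$ and $e^{\rho_\delta y}=u$. Every period counted by $N$ thus has $s(p_t)<\rho_\delta$, that is, $p_t<(1-\delta)p_\circ$. Hence $R_0\ge\delta^2p_\circ^2\,\E_0N$. If $q\,\E_0N>1/2$, this gives $R_0\gtrsim z^\alpha\delta^2$. If not, \eqref{eq:key} applies. Either way $R_0+R_1\gtrsim\Phi(T)$. The choice of $z$ did not depend on the policy.

\emph{The term $\sqrt T$.} Take $b=c=0$, $Y\sim\mathcal N(1,1)$ and $\tau\equiv0$. Let demand be Gaussian with variance $1$ and independent of claims. Its mean is $2-p$ in instance $0$ and $2-p-h(p-\frac12)$ in instance $1$, where $h=T^{-1/4}$. The optimal prices are $\frac12$ and $(1-h/2)/(2+2h)$, so $\Delta\ge3h/8$. The Kullback--Leibler divergence between the two histories is
\[
\tfrac12h^2\,\E_0\sum_t(p_t-\tfrac12)^2=\tfrac12h^2R_0 .
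\]
If $R_0\le\sqrt T$, Pinsker's inequality gives $\theta\le1/2$, and \eqref{eq:twopoint} gives $R_0+R_1\gtrsim\sqrt T$.

\emph{The term $m$.} Keep $c=0$, $Y\sim\mathcal N(1,1)$ and mean demand $2-p$. Let $\tau\equiv m$, and compare $b=0$ with $b=1/10$. Since $r'(p)=1-2p-be^{bp+3/2}$, the two optimal prices are distinct constants in $(0,1)$. The first $m$ prices have the same law in both instances. Apply \eqref{eq:twopoint} with horizon $m$.
\end{proof}

The pair in this proof satisfies the moment assumptions of \cite{ZW}, with identical regression and dispersion parameters. Writing revenue as a function of those parameters, as is done in \cite[Section 2.2]{ZW}, is therefore a further assumption. A policy whose limiting price depends only on those parameters has linear regret on one member of a fixed pair. Also, taking $z=T^{1/\alpha}$ and $\tau\equiv0$ in Proposition~\ref{prop:pair} shows that worst-case regret is $\Omega(T^{2/\alpha-1})$ even without delays.

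\subsection{Lognormal Claims}
For lognormal claims, which are used in the experiments of \cite{ZW}, the centre of the distribution determines the tail. The delayed bound of \cite{ZW}, whose proof gives order $m\sqrt{T\log T}$, can then be improved.

\begin{theorem}\label{thm:lognormal}
Over the instances in $\M$ with Gaussian $Y$, the minimax regret is $\asymp m+\sqrt T$ for all $T\ge m$.
\end{theorem}

\begin{proof}
The last two pairs in the proof of Theorem~\ref{thm:lower} have Gaussian $Y$, which gives the lower bound.

If $Y\sim\mathcal N(\mu,\sigma^2)$, then $(A_0,S_0)$ is a known invertible linear function of $(\mu,\sigma)$. Inverting it gives bounded estimates $\hat\mu,\hat\sigma$, whose errors have $L^2$ norm $\lesssim\varepsilon_j$ by Proposition~\ref{prop:calib}. Run Algorithm 1 without step (II), with $I=[0,1]$ and $\hat M(s)=\exp(\hat\mu s+\hat\sigma^2s^2/2)$. The derivative $r'$ is Lipschitz in $(a_0,a_1,b,c,\mu,\sigma)$ on bounded sets, so $\E\sup_I|\hat r'-r'|^2\lesssim\varepsilon_j^2$. Inequality \eqref{eq:argmax} in the Appendix gives $\E(\hat p_{j+1}-p^*)^2\lesssim\varepsilon_j^2$. Now sum as in Theorem~\ref{thm:upper}.
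\end{proof}

\section{Explicit Formulas and Examples}\label{sec:explicit}
Put $\kappa_0=3\alpha-2$, and note that $\kappa_0>\alpha$.

\subsection{Arbitrary Delay Scale}\label{sec:allm}

\begin{theorem}\label{thm:allm}
Let
\[
\Psi(T)=\max\Big\{T^{\frac2\alpha-1},\ T\Big(\frac mT\Big)^{\frac{2\rho(\alpha-1)}\kappa},\
\min\Big\{T\Big(\frac mT\Big)^{\frac{2(\alpha-1)}\kappa},\ T^{\frac\alpha{\kappa_0}}\Big\}\Big\}.
\]
For all $1\le m\le T$, the minimax regret over $\M$ satisfies
\[
m+\sqrt T+\frac{\Psi(T)}{\log^2(eT)}\ \lesssim\ R^*(T)\ \lesssim\ \sqrt T+\big(m+\Psi(T)\big)\log^3(eT).
\]
\end{theorem}

\begin{proof}
With $u$ and $\bar z$ as above, put $z_*=\min\{\bar z,\max\{u,T^{1/\kappa_0}\}\}$. Then $\Psi(T)=Tz_*^{2-2\alpha}$.

If $z_*\le u$, then $\delta(z_*)=0$. Otherwise $z_*\le T^{1/\kappa_0}$, which means $z_*^\alpha\le Tz_*^{2-2\alpha}$. In both cases
\begin{equation}\label{eq:Phiup}
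\Phi(T)\le2T\omega(z_*)^2\lesssim\Psi(T)\log^2(eT).
\end{equation}

Conversely, let $(z,\delta)$ be admissible. If $z\le2z_*$, then $T\omega(z)^2\gtrsim T\omega(z_*)^2\ge\Psi(T)$. If $z>2z_*$, then $z_*<\bar z$, so $z_*=\max\{u,T^{1/\kappa_0}\}$. In particular $z>2u$, and \eqref{eq:deltaz} gives $\delta\ge\log2/\log z$. Thus
\begin{equation}\label{eq:Philow}
z^\alpha\delta^2\gtrsim\frac{z_*^\alpha}{\log^2(eT)}\ge\frac{\Psi(T)}{\log^2(eT)} .
\end{equation}
Theorem~\ref{thm:lower} now gives the lower bound.

Each of the four expressions in $\Psi(t)$ is monotone in $t$ and is at most $m$ at $t=m$. Hence $\Psi(t)\le\max\{m,\Psi(T)\}$ for $m\le t\le T$. The upper bound follows from \eqref{eq:Phiup} and Theorem~\ref{thm:upper}.
\end{proof}

For example, let $\alpha=7/5$, $\rho=2$ and $\kappa=1$, so that mean settlement time grows at most linearly with claim size. The mean delay is $O(m)$ at every price. Up to logarithms, the minimax regret is
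\[
m+\sqrt T+\min\{m^{4/5}T^{1/5},\,T^{7/11}\}.
\]
At $m\asymp\sqrt T$ this is $T^{3/5}$. Yet the mean delay is $O(\sqrt T)$, and without delays the regret has exponent $1/2$. So the cost of delay is not additive.

\subsection{Fixed Delay Scale}
In the rest of this section $m$ is fixed, constants may depend on it, and $T\to\infty$.

\begin{theorem}\label{thm:fixed}
For fixed $m$ we have $R^*(T)\asymp\sqrt T+\Phi(T)$, and Algorithm 1 attains this order. If $\rho=1$, then $\Phi(T)\asymp T^{1-2(\alpha-1)/\max\{\alpha,\kappa\}}$. If $\rho>1$, then
\[
\Phi(T)\asymp
\begin{cases}
T^{1-2(\alpha-1)/\max\{\alpha,\kappa\}}\log^2T & \text{if }\kappa<\kappa_0,\\[2pt]
\big(T^\alpha(\log T)^{4-2\alpha}(\log\log T)^{4\alpha-4}\big)^{1/\kappa_0} & \text{if }\kappa=\kappa_0,\\[2pt]
(T\log^2T)^{\alpha/\kappa_0} & \text{if }\kappa_0<\kappa<\rho\kappa_0,\\[2pt]
T^{1-2\rho(\alpha-1)/\kappa}\log^2T & \text{if }\kappa\ge\rho\kappa_0 .
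\end{cases}
\]
\end{theorem}

\begin{proof}
If $\rho=1$, then $\delta(z)\equiv0$ and $\Phi(T)=T\omega(\bar z)^2$. Now let $\rho>1$.

If $\kappa<\kappa_0$, then $z_*=\min\{T^{1/\alpha},u\}$ for large $T$. An admissible pair with $z>2z_*$ can exist only if $z_*=u$. By \eqref{eq:Philow} it costs at least a constant times $u^\alpha/\log^2T$. This exceeds $T\omega(u)^2$, because $u^{\kappa_0}/T$ grows like a positive power of $T$. With \eqref{eq:Phiup} we get $\Phi(T)\asymp T\omega(z_*)^2$.

If $\kappa\ge\rho\kappa_0$, then $z_*=\bar z=u^\rho$. Every admissible $z$ is at most $z_*$, so again $\Phi(T)\asymp T\omega(z_*)^2$.

In the other two cases we use that $z^\alpha\delta(z)^2$ is non-decreasing and $T\omega(z)^2$ is decreasing. If they have the same order at some $z\le\bar z$, then $\Phi(T)$ has that order. For $\kappa_0<\kappa<\rho\kappa_0$ take $z^{\kappa_0}=T\log^2T$. Then $\delta(z)\asymp1$, and both terms are $\asymp z^\alpha$. For $\kappa=\kappa_0$ take $z^{\kappa_0}=T(\log T)^4/(\log\log T)^2$. Then $\delta(z)\asymp\log\log T/\log T$, and both terms are $\asymp z^\alpha(\log\log T/\log T)^2$. In both cases $z\le\bar z$ for large $T$.

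Each expression is a power of $T$ times logarithmic factors. If the power is positive, the sum in Theorem~\ref{thm:upper} is $O(\Phi(T))$. Otherwise that sum is $O(\sqrt T)$. Theorem~\ref{thm:lower} gives the matching lower bound.
\end{proof}

Comparing these expressions with $\sqrt{T\log T}$, and noting that $\alpha/\kappa_0>1/2$ exactly when $\alpha<2$, gives the range of the bound of \cite{ZW}.

\begin{corollary}\label{cor:threshold}
Fix $m$. If $\rho=1$, then $R^*(T)=O(\sqrt{T\log T})$ if and only if $\alpha\ge4/3$ and $\kappa\le4(\alpha-1)$. If $\rho>1$, this bound holds if and only if one of the following does:
\[
\tfrac43<\alpha<2\ \text{ and }\ \kappa<4(\alpha-1);\qquad
\alpha=2\ \text{ and }\ \kappa\le4;\qquad
\alpha>2\ \text{ and }\ \kappa<4\rho(\alpha-1).
\]
Whenever it holds, $R^*(T)\asymp\sqrt T$, except that $R^*(T)\asymp\sqrt T\log\log T$ when $\rho>1$, $\alpha=2$ and $\kappa=4$.
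\end{corollary}

For $\alpha=3/2$, the exponent of $T$ in $R^*(T)$ is as follows.
\[
\begin{array}{c|cccc}
 & \kappa\le2 & 2\le\kappa\le5/2 & 5/2\le\kappa\le5 & \kappa\ge5\\\hline
\rho=1 & 1/2 & 1-1/\kappa & 1-1/\kappa & 1-1/\kappa\\
\rho=2 & 1/2 & 1-1/\kappa & 3/5 & 1-2/\kappa
\end{array}
\]
On the plateau at $3/5$, slower settlement is offset by a deeper discount. The plateau ends when the discount reaches the lowest price.

\subsection{Local Exploration and Unknown Tails}

\begin{theorem}\label{thm:limits}
Fix $m$ and $\rho>1$.
\begin{enumerate}
\item[(i)] Suppose that, for every $\eta>0$, a policy satisfies
\[
\sup_\M\E\,\#\{t\le T:p_t<p^*-\eta\}=O(T^{\alpha/\kappa}).
\]
Then its worst-case regret is at least $T^{1-2(\alpha-1)/\kappa-o(1)}$. This exceeds $R^*(T)$ by a power of $T$ when $\kappa>\max\{\kappa_0,4(\alpha-1)\}$.
\item[(ii)] Let $\alpha<2<\alpha'$ and $2\alpha'<\kappa<2\alpha\rho$. Let $\M'$ be the class with $\alpha'$ in place of $\alpha$, and let $B$ be large enough in terms of $\alpha,\alpha',\rho$. The minimax regret is $\asymp\sqrt T$ on $\M'$, and it is polynomially smaller than $T^{1/\alpha}$ on $\M$. However, every policy with worst-case regret $O(\sqrt{T\log T})$ on $\M'$ has worst-case regret $\Omega(T^{1/\alpha})$ on $\M$.
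\end{enumerate}
\end{theorem}

\begin{proof}
The statements about minimax regret follow from Theorem~\ref{thm:fixed}.

(i) Fix $\delta\in(0,1)$, and use the pair of Theorem~\ref{thm:lower} with $z=u^{\rho/\rho_\delta}$. Then $N$ counts prices below $p_\circ-\delta p_\circ$. So $q\,\E_0N=O(z^{-\alpha}T^{\alpha/\kappa})\to0$. By \eqref{eq:key}, $R_0+R_1\gtrsim T^{1-2(\alpha-1)\rho/(\kappa\rho_\delta)}$ for large $T$. Now let $\delta\to0$.

(ii) Let $z^\alpha=\sqrt T\log T$, $q=z^{-\alpha}/10$, $x=(\log z)/\rho$ and $y=\alpha x/\alpha'$. In \eqref{eq:pair}, let $\nu_0$ and $\nu_1$ be point masses at $y$ and $x$. Then
\[
g=qc\,(xe^{\rho x}-ye^{\rho y})\asymp\omega(z),
\]
with constants that also depend on $\alpha'$. So Proposition~\ref{prop:pair} applies for large $T$. Since $qe^{\alpha'\rho y}=1/10$, instance $0$ also lies in $\M'$, and $R_0=O(\sqrt{T\log T})$.

We have $\rho y\ge(\log T)/(2\alpha')$ and $\log u\le(\log T)/\kappa$. So every period counted by $N$ has $s(p_t)<2\alpha'\rho/\kappa<\rho$. Such prices lie at least a fixed distance below $p_\circ$. Hence $q\,\E_0N=O(qR_0)\to0$, and $R_0+R_1\gtrsim T\omega(z)^2\gtrsim T^{1/\alpha}$. As $R_0=o(T^{1/\alpha})$, the bound holds for $R_1$.
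\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}
In the log-linear model, the bound of Zhang and Walton improves to the optimal order $m+\sqrt T$ for lognormal claims. For an unknown residual law and fixed $m$, it is attainable uniformly exactly in the range of Corollary~\ref{cor:threshold}. Outside that range the regret is governed by claims that are too rare or too slow to be seen. When the variance of log-claims increases with the price, discounts can recover part of this loss.

Our upper bounds use identity links, a common residual law and known class parameters. Our minimax lower bounds use instances that depend on $T$. We have not treated general link functions, partial payments on open claims, or the Gaussian process algorithm of \cite{ZW}.

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:calib}}\label{app:calib}
The bound for $\hat a_0,\hat a_1$ follows from (A1). By Chebyshev's inequality, $|Q_0|\le\sqrt{8B}$ on $[1/8,7/8]$. Since $1+c\le\lambda$, both $|Q_0|$ and $|Q_1|$ are at most $H$ there. So clipping does not change $A_i$ or $S_i$.

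Let $F_i$ be the distribution function of $\log C(i)$, and let $\hat F_i$ be the empirical distribution function of the records. For $x\in[-H,H)$, $\hat F_i(x)$ is an average of $\lceil\sqrt{t_j}\rceil$ independent indicators of the event $\{\log C\le x,\ \tau\le t_j\}$. By (A4) and Markov's inequality, its mean is within $e^{\kappa H}m/t_j=e^{\kappa H}2^{-j}$ of $F_i(x)$. Hence
\[
\|\hat F_i(x)-F_i(x)\|_{L^4}\lesssim t_j^{-1/4}+2^{-j}\le\varepsilon_j .
\]
The $L^1$ distance between two quantile functions equals that between their distribution functions. Therefore
\[
|\hat A_i-A_i|+|\hat S_i-S_i|\le16\int_{-H}^H|\hat F_i(x)-F_i(x)|\,dx ,
\]
and Minkowski's inequality gives the bound for $\hat A_i,\hat S_i$. Finally, $(\hat b,\hat c)$ is a Lipschitz function of these four bounded statistics. By \eqref{eq:ident}, that function equals $(b,c)$ at their true values. \qed

\section{Proof of Proposition~\ref{prop:price}}\label{app:price}
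We drop the index $j$ from $t,z,\delta,n,y,\eta,\varepsilon$. By \eqref{eq:adm} and $\rho_\delta\ge1$,
\begin{equation}\label{eq:small}
2^{-j}e^{\kappa\rho_\delta y}\le1,\qquad 0\le y\le\frac{j\log2}{\kappa},\qquad \eta y\lesssim1 .
\end{equation}
The definition of $\eta$ gives
\begin{equation}\label{eq:room}
(1+\eta)(\rho+2\eta)\le\rho+4\rho\eta\le(\rho+\lambda)/2 .
\end{equation}

\paragraph{Step 1: a good event.}
Let $\err=|\hat b-b|+|\hat c-c|$ be the error in epoch $j$, and let $G_j=\{\err\le\eta_j\}$. Let $G_{-1}$ be the sure event. By Proposition~\ref{prop:calib} and Markov's inequality,
\[
\Pro(G_j^c)\lesssim(j+1)^4\varepsilon_j^4\lesssim\varepsilon_j^2 .
\]
Since $\varepsilon_{j-1}\le2\varepsilon_j$ for $j\ge1$, the complement of $G=G_{j-1}\cap G_j$ contributes $O(\varepsilon^2)$ to $\E(\hat p_{j+1}-p^*)^2$.

On $G_j$, assumption (A3) gives $p^*\in I$, and $s\le\rho+2\eta$ on $I$. On $G_{j-1}$ it follows that $s(\hat p_j)\le\rho+2\eta_{j-1}\le\rho+4\eta$ when $j\ge1$, while $s(\hat p_0)=1$. Thus on $G$,
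\begin{equation}\label{eq:sbar}
\hat s(\bar p)\le1+(1-\delta)\big(s(\hat p_j)-1\big)+\eta\le\rho_\delta+5\eta .
\end{equation}

In Steps 2--4 we condition on everything generated up to the end of step (I), whether revealed or not, and assume that $G$ holds. Then $\hat b,\hat c,\bar p$ are fixed. The pairs $(W_l,\tau_l)$ are independent copies of a pair $(W,\tau)$, where
\[
W=\beta+\gamma Y,\qquad \beta=\frac{(b-\hat b)\bar p}{\hat s(\bar p)},\qquad \gamma=\frac{s(\bar p)}{\hat s(\bar p)},\qquad |\beta|+|\gamma-1|\le\err\le\eta .
\]

\paragraph{Step 2: the error from using residuals.}
Let $J=[1,\rho+\eta]$ and $\tilde M(s)=\E e^{sW}=e^{s\beta}M(\gamma s)$. Let $i\in\{0,1\}$ denote an order of differentiation. By \eqref{eq:room}, both $s$ and $\gamma s$ lie in $[1/2,(\rho+\lambda)/2]$ for $s\in J$. So
\begin{equation}\label{eq:plug}
\sup_J|\tilde M^{(i)}-M^{(i)}|\lesssim\err .
\end{equation}
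Since $0<\gamma\le1+\eta$, (A2) gives the first of the following bounds. The second then follows from $\eta y\lesssim1$:
\begin{equation}\label{eq:mom}
\E e^{\lambda W/(1+\eta)}\lesssim1,\qquad \E\big[e^{\lambda W_+}\one\{W\le y\}\big]\lesssim1 .
\end{equation}
Define $\psi_i(w)=\sup_{s\in J}|w|^ie^{sw}$. Using $\eta y\lesssim1$ again,
\begin{equation}\label{eq:env}
\psi_i(w)\lesssim(1+w_+)^ie^{\rho w_+}\qquad\text{for }w\le y .
\end{equation}

\paragraph{Step 3: bias.}
We have
\[
\sup_J|\E\hat M^{(i)}-\tilde M^{(i)}|\le\E\big[\psi_i(W)\one\{W>y\}\big]+\E\big[\psi_i(W)\one\{W\le y,\ \tau>t\}\big].
\]
For the first term, put $\zeta=\lambda/(1+\eta)-\rho-\eta$. By \eqref{eq:room}, $\zeta\ge(\lambda-\rho)/3$. Also $\zeta\ge\lambda-\rho-(\lambda+1)\eta$. By \eqref{eq:mom}, the first term is at most a constant times
\[
\sup_{w\ge y}w^ie^{-\zeta w}\lesssim(1+y)^ie^{-\zeta y}\lesssim(1+y)^ie^{-(\lambda-\rho)y}=(1+y)^iz^{1-\alpha}.
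\]

For the second term, recall that $\log C=\hat b\bar p+\hat s(\bar p)W$. On $\{W\le y\}$, (A4), \eqref{eq:sbar} and \eqref{eq:small} give
\[
\Pro(\tau>t\mid W)\lesssim2^{-j}e^{\kappa\rho_\delta W_+}.
\]
By \eqref{eq:env} and \eqref{eq:mom}, the second term is at most a constant times
\[
(1+y)^i\,2^{-j}\big(1+e^{(\rho+\kappa\rho_\delta-\lambda)y}\big)\le(1+y)^i\big(2^{-j}+z^{1-\alpha}\big).
\]
The last step uses the first inequality in \eqref{eq:small}; this is where the discount is needed. As $1+y\lesssim j+1$, we obtain
\begin{equation}\label{eq:bias}
\sup_J|\E\hat M^{(i)}-\tilde M^{(i)}|\lesssim\varepsilon+(1+y)^iz^{1-\alpha}.
\end{equation}

\paragraph{Step 4: fluctuation.}
Put $X_l(s)=W_l^ie^{sW_l}\one\{W_l\le y,\ \tau_l\le t\}$, and let $\xi_l$ be independent uniform signs. By symmetrization,
\[
\E\sup_J|\hat M^{(i)}-\E\hat M^{(i)}|^2\le\frac4{n^2}\,\E\sup_{s\in J}\Big|\sum_l\xi_lX_l(s)\Big|^2 .
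\]
Fix the sample, and split the indices into those with $W_l>0$ and those with $W_l\le0$. Set $s'=\rho+\eta$ in the first group and $s'=1$ in the second. In each group
\[
X_l(s)=X_l(s')\,e^{-|s-s'||W_l|}.
\]
Order the group by increasing $|W_l|$. The exponential factors are then non-increasing and lie in $(0,1]$. By Abel summation, for every $s$ the group's sum is bounded in absolute value by the largest absolute partial sum of the terms $\xi_lX_l(s')$. By Doob's inequality, that maximum has second moment at most $4\sum_lX_l(s')^2$. Therefore
\[
\E\sup_J|\hat M^{(i)}-\E\hat M^{(i)}|^2\le\frac{32}n\,\E\big[\psi_i(W)^2\one\{W\le y\}\big]
\lesssim\frac1n\sup_{0\le w\le y}(1+w)^{2i}e^{(2\rho-\lambda)w},
\]
by \eqref{eq:env} and \eqref{eq:mom}. The supremum is bounded if $\alpha>2$, and it equals $(1+y)^{2i}z^{2-\alpha}$ if $\alpha\le2$. Since $n\ge\max\{z^\alpha,\sqrt t\}$,
\begin{equation}\label{eq:var}
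\E\sup_J|\hat M^{(i)}-\E\hat M^{(i)}|^2\lesssim\varepsilon^2+(1+y)^{2i}z^{2-2\alpha}.
\end{equation}

\paragraph{Step 5: the price.}
The derivative of expected claims is $e^{bp}\big(bM(s(p))+cM'(s(p))\big)$, and its estimate has the same form. If $\rho=1$, then $c=\hat c=0$ and $M'$ does not appear. Put $\chi=0$ in that case and $\chi=1$ otherwise. For $p\in I$ we have $\hat s(p)\in J$. So on $G$,
\[
\sup_I|\hat r'-r'|\lesssim|\hat a_0-a_0|+|\hat a_1-a_1|+\err+\sum_{i=0}^{\chi}\sup_J|\hat M^{(i)}-M^{(i)}| .
\]
Now remove the conditioning. Since $(1+y)^\chi z^{1-\alpha}\lesssim\omega(z)$, Proposition~\ref{prop:calib} and \eqref{eq:plug}, \eqref{eq:bias}, \eqref{eq:var} give
\[
\E\Big[\one_G\sup_I|\hat r'-r'|^2\Big]\lesssim\varepsilon^2+\omega(z)^2 .
\]
The set $I$ is an interval. Whenever it contains $p^*$, we have $\hat r(\hat p_{j+1})\ge\hat r(p^*)$, and so by \eqref{eq:quad},
\begin{equation}\label{eq:argmax}
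\frac{(\hat p_{j+1}-p^*)^2}B\le r(p^*)-r(\hat p_{j+1})\le|\hat p_{j+1}-p^*|\,\sup_I|\hat r'-r'| .
\end{equation}
Thus $|\hat p_{j+1}-p^*|\le B\sup_I|\hat r'-r'|$ on $G$. Together with Step 1, this proves the proposition. \qed

\section{Proof of Proposition~\ref{prop:pair}}\label{app:pair}
\paragraph{Membership.}
In both instances $\E e^{\lambda Y}\le e^{\lambda+\lambda^2/2}+e^{3\lambda}$ and $\E Y^2\le2+2e^{3\lambda}$. Since $q\le1/10$, the lower quartile of $Y$ is at most the $5/18$ quantile of $\mathcal N(1,1)$, and the upper quartile is at least its $13/18$ quantile. So the interquartile range is at least $1$. The intercept $a_0$ is $1+2p_\circ$ plus the derivative of expected claims at $p_\circ$ in instance $0$, so it is bounded in terms of $\alpha,\rho$. Hence (A1), (A2) and (A4) hold for $B\ge B_0(\alpha,\rho)$.

Instance $0$ has optimal price $p_\circ\in(0,1)$, and $s(p_\circ)=\rho$. In instance $1$ we have $r_1'(p_\circ)=-g<0$ and $2\le-r_1''\lesssim1$, so $r_1'(0)\ge2p_\circ-g>0$. Its optimal price therefore lies in $(0,p_\circ)$, at distance $\Delta\gtrsim g$ from $p_\circ$. Since $c\ge0$, (A3) holds in both instances.

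\paragraph{Coupling.}
Run the policy on both instances with the same internal randomness, demand noise and Gaussian residuals. Use also the same independent Bernoulli$(q)$ indicators of a \emph{rare} period, meaning one in which $Y$ is drawn from $\nu_i$.

Suppose that a rare period has a common price $p$ with $e^{s(p)y}\ge u_T$. Since $b\ge0$, its claim is at least $u_T$ in both runs. So its delay is at least $T$, and it stays open throughout the horizon in both runs. A period that is not rare has the same claim and delay in both runs, as long as the prices agree.

By induction on time, the two observed histories and price sequences coincide, unless the run on instance $0$ has a rare period that is counted by $N$. Each indicator is independent of the price in its own period, so this event has probability at most $q\,\E_0N$. Thus $\theta\le q\,\E_0N$, and \eqref{eq:twopoint} gives the result. If $\tau\equiv0$, the runs coincide unless some period is rare, and so $\theta\le qT$. \qed

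\end{document}
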